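# ShieldNN Revisited: A Short Proof of Monotonicity for a Kinematic Bicycle Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem behind the ShieldNN safety filter of Ferlez, Elnaggar, Shoukry and Fleming. The theorem concerns their barrier function for the Kinematic Bicycle Model (KBM), with bounded forward speed and a large enough linear gain. It says that, outside the safety radius, the barrier inequality becomes easier to satisfy as the distance to the obstacle grows. Our proof is one factorization, a difference of two squares, and it has two advantages. First, it uses no derivative test and no case analysis, yet it covers every gain allowed in the original statement. Second, the same factorization proves forward invariance for controls that are safe on the barrier, so no general barrier theorem is needed. We also reprove the companion existence theorem, for states in the safe set, under a weaker condition on the parameters.

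## I. Introduction

A Control Barrier Function (CBF) turns a safety requirement into an inequality on the control at each state [2]. ShieldNN [1] applies this idea to a KBM vehicle that must avoid a disk. Its inequality involves the vehicle's distance, orientation and speed, but the safe steering range used by its filter depends on orientation alone. This reduction rests on the main theorem of that work [1, Theorem 1]. For bounded speed and a large enough gain, a control that is safe on the barrier remains safe at every greater distance, the other variables being fixed.

In this paper, we prove that theorem by comparing two states that differ only in distance. The change in the Lie derivative is an explicit multiple of the change in the barrier function. We use this identity in two ways:

> **Monotonicity** (Theorem 1)**:** Outside the safety radius, the multiplier is dominated by the gain. *This proves the theorem of [1] in full, with a threshold on the gain that is never larger.*

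> **Invariance** (Corollary 1)**:** When one of the two states is on the barrier, the identity is a linear differential equation for the barrier function. *Hence controls that are safe on the barrier keep the vehicle in the safe set.*

Both results are proved completely in Section IV. The later sections treat the separate question of which controls are safe on the barrier.

**Related Work.** The barrier function, the two theorems reproved here, and the saturated controller of Appendix B are due to Ferlez et al. [1]. Their proof of monotonicity is the only earlier one we know, and we keep its device of bounding sines and cosines by one. The later EnergyShield framework [4] imports the barrier and its properties from [1]. For invariance, [1] relies on the zeroing barrier theorem of [3]. We use instead the classical integrating-factor argument for Darboux inequalities; see Platzer and Tan [5, Section 3.2]. Working with the reciprocal of the distance is also classical, as in Binet's equation for orbits.

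## II. Preliminaries

### A. Notation

For a control system $\dot x=f(x,u)$ with admissible controls $u\in\Omega$, we write $\dot h(x,u)\triangleq\nabla h(x)\cdot f(x,u)$ for the Lie derivative of $h$. A *trajectory* is an absolutely continuous solution on an interval $[0,T]$, driven by a measurable admissible control.

### B. Control Barrier Functions

Given $h$ and an increasing function $\alpha$ with $\alpha(0)=0$, define the *safe set* and the set of *safe controls* by

$$
\mathcal C\triangleq\{x: h(x)\ge0\},\qquad
R(x)\triangleq\{u\in\Omega:\dot h(x,u)+\alpha(h(x))\ge0\}.
$$

We call $h$ a CBF if $R(x)\neq\emptyset$ for all $x\in\mathcal C$. We use only these definitions from the general theory.

## III. Problem Formulation

The KBM state is $\chi=(r,\xi,v)$. Here $r>0$ is the distance to the obstacle, $\xi\in[-\pi,\pi]$ is the relative orientation, and $v$ is the speed. As in [1], the speed is assumed to remain in $[0,v_{\max}]$. The dynamics are

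$$
\dot r=v\cos(\xi-\beta),\qquad
\dot\xi=-\frac vr\sin(\xi-\beta)-\frac v{\ell_r}\sin\beta,\qquad
\dot v=a. \tag{1}
$$

The control is $\omega=(a,\beta)\in\Omega\triangleq\mathbb R\times[-\beta_{\max},\beta_{\max}]$. The steering variable $\beta$ is an arctangent, namely $\beta=\tan^{-1}\big(\frac{\ell_r}{\ell_f+\ell_r}\tan\delta_f\big)$ for front-wheel angle $\delta_f$ and axle distances $\ell_f,\ell_r>0$. We therefore take $0\le\beta_{\max}\le\pi/2$.

For a safety radius $\bar r>0$ and a parameter $\sigma\in(0,1)$, the candidate barrier of [1] is

$$
h(\chi)\triangleq g(\xi)-\frac1r,\qquad
g(\xi)\triangleq\frac{\sigma\cos(\xi/2)+1-\sigma}{\bar r},\qquad
\alpha(x)\triangleq Kv_{\max}x. \tag{2}
$$

Since $0<g\le1/\bar r$, we have

$$
\mathcal C=\{\chi:r\ge r_{\min}(\xi)\},\qquad r_{\min}(\xi)\triangleq1/g(\xi)\ge\bar r. \tag{3}
$$

We say that a state with $r=r_{\min}(\xi)$ is *on the barrier*.

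**Problem 1.** *Find gains $K$ for which every control that is safe at $(r_{\min}(\xi),\xi,v)$ is also safe at $(r,\xi,v)$ for all $r\ge r_{\min}(\xi)$.*

## IV. A Difference of Squares: the Basis of the Proof

**Theorem 1.** *Fix $\bar r,\ell_r,v_{\max}>0$ and $\sigma\in(0,1)$, and suppose that*

$$
K\ge K_0\triangleq\frac2{\bar r}+\frac{\sigma}{2\bar r}.
$$

*Then for each fixed $\xi$, $\omega$ and $v\in[0,v_{\max}]$, the function $\dot h+\alpha(h)$ is strictly increasing in $r$ on $[\bar r,\infty)$. In particular,*

$$
R\big((r_{\min}(\xi),\xi,v)\big)\subseteq R(\chi)\qquad\text{for all }\chi=(r,\xi,v)\in\mathcal C. \tag{4}
$$

*Proof.* Let $p\triangleq-g'(\xi)=\frac{\sigma}{2\bar r}\sin(\xi/2)$. By (1) and (2),

$$
\dot h=v\left(\frac{\cos(\xi-\beta)}{r^2}+\frac{p\sin(\xi-\beta)}{r}+\frac{p\sin\beta}{\ell_r}\right). \tag{5}
$$

Let $\Delta$ denote the change in a quantity when $r$ goes from $r_1>0$ to $r_2>0$. Then $\Delta h=\frac1{r_1}-\frac1{r_2}$, and factoring the difference of squares gives

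$$
\Delta\dot h=-v\kappa\,\Delta h,\qquad
\kappa\triangleq\Big(\frac1{r_1}+\frac1{r_2}\Big)\cos(\xi-\beta)+p\sin(\xi-\beta). \tag{6}
$$

If $\bar r\le r_1<r_2$, then $\Delta h>0$ and $|\kappa|<\frac2{\bar r}+\frac\sigma{2\bar r}\le K$. Therefore

$$
\Delta\big(\dot h+\alpha(h)\big)=(Kv_{\max}-v\kappa)\,\Delta h>0.
$$

Inclusion (4) follows because $r\ge r_{\min}(\xi)\ge\bar r$ on $\mathcal C$. ∎

**Remark 1.** Theorem 1 contains [1, Theorem 1], which assumes $K\ge K_{\bar r,\sigma}\triangleq M\big(\frac\sigma{2\bar r}+2\big)$ with $M=\max\{1,1/\bar r\}$. Indeed, $M\frac\sigma{2\bar r}\ge\frac\sigma{2\bar r}$ and $2M\ge\frac2{\bar r}$, so $K_{\bar r,\sigma}\ge K_0$.

This solves Problem 1. To draw the conclusion about trajectories, we name the Lie derivative on the barrier.

**Definition 1.** Let $\mathcal L$ be the value of (5) at $r=r_{\min}(\xi)$:

$$
\mathcal L(\xi,\beta,v)\triangleq v\Big(g^2\cos(\xi-\beta)+pg\sin(\xi-\beta)+\frac p{\ell_r}\sin\beta\Big). \tag{7}
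$$

Since $h=0$ on the barrier, an admissible control is safe there exactly when $\mathcal L\ge0$.

**Corollary 1.** *Suppose that $\mathcal L(\xi(t),\beta(t),v(t))\ge0$ for almost every $t$ along a trajectory of (1). If $h(\chi(0))\ge0$, then the trajectory stays in $\mathcal C$. If $h(\chi(0))>0$, then $r(t)>\bar r$ throughout.*

*Proof.* Taking $r_1=r_{\min}(\xi)$ and $r_2=r$ in (6) gives

$$
\dot h+v\kappa h=\mathcal L\ge0 .
$$

The coefficient $v\kappa$ is bounded on $[0,T]$, because $r(t)$ is continuous and positive. Thus $h(\chi(t))\exp\int_0^tv\kappa\,d\tau$ is nondecreasing, and both claims follow from (3). ∎

**Remark 2.** The corollary also holds if $\xi$ may wrap around at $\pm\pi$. The function $g$ is Lipschitz on the circle, and both $\dot\xi$ and $\frac d{dt}g(\xi)$ vanish at almost every time when $\xi=\pm\pi$. Hence (5) is still the time derivative of $h$ almost everywhere.

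## V. Safe Controls on the Barrier

It remains to determine when $\mathcal L\ge0$. Since $g$ is even and $p$ is odd, $\mathcal L(-\xi,-\beta,v)=\mathcal L(\xi,\beta,v)$. We therefore consider only $\xi\in[0,\pi]$, where $s\triangleq\sin(\xi/2)$ and $c\triangleq\cos(\xi/2)$ lie in $[0,1]$.

Expanding (7) shows that $\mathcal L=v(A\cos\beta+B\sin\beta)$, with

$$
A\triangleq g^2\cos\xi+pg\sin\xi,\qquad
B\triangleq g^2\sin\xi-pg\cos\xi+\frac p{\ell_r}. \tag{8}
$$

**Proposition 1.** *Let $m\triangleq\frac\sigma2\big(1+\frac{\bar r}{\ell_r}\big)$. For all $\xi\in[0,\pi]$,*

$$
A\ge-g^2s\qquad\text{and}\qquad B\ge m\,g^2s.
$$

*Proof.* The first bound holds because $pg\sin\xi\ge0$ and $\cos\xi+s=(1-s)(1+2s)\ge0$. For the second, $g\ge\sigma c/\bar r$ gives $g\sin\xi\ge4pc^2\ge p(1+\cos\xi)$. Using this and then $\bar rg\le1$, we get

$$
B\ge p\Big(g+\frac1{\ell_r}\Big)\ge p\,\bar rg^2\Big(1+\frac{\bar r}{\ell_r}\Big)=m\,g^2s.\qquad∎
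$$

**Corollary 2.** *Let $v>0$ and $\xi\in(0,\pi]$. An admissible $\beta$ is safe on the barrier if and only if*

$$
\beta\ge\mathfrak l(\xi)\triangleq-\tan^{-1}(A/B).
$$

*At $\xi=0$, every admissible $\beta$ is safe on the barrier.*

*Proof.* For $\xi\in(0,\pi]$, Proposition 1 gives $B>0$. Hence $\mathcal L=v\sqrt{A^2+B^2}\,\sin(\beta-\mathfrak l)$, where $|\beta-\mathfrak l|<\pi$. At $\xi=0$, we have $\mathcal L=vg^2\cos\beta\ge0$. ∎

## VI. Evaluation on the ShieldNN Parameters

The experiments in [1] use $\bar r=4$, $\ell_r=2$, $\sigma=0.48$ and $\tan\beta_{\max}=1/2$. For these values, Theorem 1 lowers the threshold on the gain from $2.06$ to $0.56$.

The existence of safe controls, for which [1] uses a numerical verifier, can be checked by hand here. For $\xi\in[0,\pi]$, we have $\mathcal L(\xi,\beta_{\max},v)=v(2A+B)/\sqrt5$. Also, $\cos\xi+s^3=(1-s)(1+s-s^2)\ge0$, so $A\ge g^2s(c^2-1)$. With $G\triangleq\bar rg=0.52+0.48c$, equation (8) gives

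$$
\begin{aligned}
\bar r^2(2A+B)&\ge s\big[2G^2(c^2+c-1)+0.24\,G(1-2c^2)+0.48\big]\\
&=s\big[(0.064-0.3424c+0.8288c^2)+1.2288c^3+0.4608c^4\big].
\end{aligned}
$$

The quadratic in parentheses is positive, since $0.3424^2<0.12<4(0.064)(0.8288)$. Thus $\beta_{\max}$ is safe on the barrier for $\xi\ge0$, and by symmetry $-\beta_{\max}$ is safe for $\xi\le0$. By (4), $h$ is a CBF for every $K\ge0.56$.

## Appendix A. Discussion

**Question 1: In what sense is the proof simpler?** The proof in [1] is already elementary. It differentiates $\dot h+\alpha(h)$ in $r$ and then compares $r^{-2}$ with $r^{-3}$ in three regimes: $\bar r\ge1$, $\bar r<1\le r$, and $\bar r\le r<1$. Those regimes come from comparing lengths with the number $1$, and they disappear when $r$ is compared only with $\bar r$. The derivative test disappears because (6) exhibits the increment as a product of two positive factors. Finally, (6) is an exact identity on both sides of the barrier, so it also does the work for which [1] cites the barrier theorem of [3].

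**Question 2: Can the gain be lowered much further?** Not if monotonicity is to hold. Take $\xi=\beta=0$ and $v=v_{\max}$, and let $r_1,r_2\to\bar r$ in (6). Then $\kappa\to2/\bar r$, so $K\ge2/\bar r$ is necessary. For comparison, $K_0<2.5/\bar r$.

**Question 3: Which parts of ShieldNN are not treated here?** The verifier of [1] also checks, for given parameters, that $\mathfrak l$ is concave, and its synthesizer uses this to build a ReLU network. We make no claim about concavity or about the extension to several obstacles. Neither theorem of [1] involves them.

## Appendix B. Existence of a Barrier Function

The second theorem of [1] gives parameters for which a saturated controller is safe. Its hypothesis is

$$
\sigma\Big(1-\sigma+\frac{\bar r}{\ell_r}\Big)\sin\Big(\frac\pi4+\frac{\beta_{\max}}2\Big)\sin\beta_{\max}\ge2. \tag{9}
$$

The left side is at most $2m\sin\beta_{\max}$, with $m$ as in Proposition 1. So (9) implies $m\sin\beta_{\max}\ge1$, and hence condition (10) below.

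**Theorem 2.** *In the setting of Theorem 1, suppose that $0\le\beta_{\max}\le\pi/2$ and*

$$
m\sin\beta_{\max}\ge\cos\beta_{\max}. \tag{10}
$$

*Let $\mu(\xi)\triangleq\max\{-\beta_{\max},\min\{\xi,\beta_{\max}\}\}$. Then $(a,\mu(\xi))\in R(\chi)$ for all $a\in\mathbb R$ and $\chi\in\mathcal C$, so $h$ is a CBF. Moreover, every trajectory with $\beta=\mu(\xi)$ that starts in $\mathcal C$ stays in $\mathcal C$.*

**Remark 3.** If $\beta_{\max}>0$, then (10) holds for all large enough $\bar r$.

**Remark 4.** We read [1, Theorem 2] as its proof does: the controller saturates at $|\xi|=\beta_{\max}$, and $\chi$ ranges over $\mathcal C$. The printed statement omits the restriction to $\mathcal C$, but it is necessary. If $h(\chi)<0$, then (5) shows that $\dot h+\alpha(h)<0$ for every control once $v$ is small enough.

*Proof of Theorem 2.* By (4) and Corollary 1, it suffices to show that $\mathcal L(\xi,\mu(\xi),v)\ge0$. By symmetry, we may take $\xi\in[0,\pi]$. If $\mu(\xi)=\xi$, then (7) gives $\mathcal L=v\big(g^2+\frac p{\ell_r}\sin\xi\big)\ge0$. Otherwise $\mu(\xi)=\beta_{\max}$, and Proposition 1 and (10) give

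$$
\mathcal L\ge v\,g^2s\,\big(m\sin\beta_{\max}-\cos\beta_{\max}\big)\ge0.\qquad∎
$$
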